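# PROJECTION SEPARATES THE EQUIVALENT FORMS OF CNAG: LOWER BOUNDS ON STOCHASTIC QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the equivalence behind NAMSG does not survive projection. Without constraints, the original form of CNAG, its concise form, and ASGD are one method. We compare their projected versions on strongly convex stochastic quadratics whose noise vanishes at the optimum, with the preconditioner held fixed. The main result concerns a family of forms that rebuild the momentum from the projected displacement. It includes the projected heavy ball and Nesterov methods. No constant hyper-parameters improve its dimension-free worst-case rate over that of SGD by more than a constant factor. This holds at every fixed positive level of relative noise, however small. The proof builds a compact convex set whose boundary turns the noise into rotation, which keeps the iterates away from the optimum for a time exponential in the dimension. A second example shows that ASGD with both steps projected has no worst-case acceleration under any schedule. In contrast, the form used in NAMSG keeps the accelerated rate on every closed convex set.

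## 1 INTRODUCTION AND RELATED WORK

A momentum method can be written in many equivalent ways, and the choice is usually made for convenience. Once a projection is inserted, the forms become different algorithms.

For unconstrained least squares, ASGD (Jain et al., 2018) reduces the initial error on the time scale $\sqrt{\kappa\tilde\kappa}$, while SGD needs $\kappa$. Here $\kappa$ is the condition number and $\tilde\kappa$ is the statistical condition number. Chen et al. (2026) extend this acceleration to unconstrained generalized linear prediction. With exact gradients, Nesterov's method accelerates on every closed convex set (Nesterov, 2004). Thus neither noise nor a constraint alone prevents acceleration.

The NAMSG paper (Anonymous, 2019) introduces a configurable Nesterov method (CNAG), which observes the gradient at an adjustable distance ahead of the iterate. It rewrites the original form of CNAG in a concise form, also known as quasi-hyperbolic momentum (Ma & Yarats, 2019), and proves its equivalence with ASGD. NAMSG adds a preconditioner and a projection to the concise form. The analysis of acceleration in that paper freezes the preconditioner and omits the projection. We ask how far the equivalence, and the acceleration that comes with it, extend when the projection is kept.

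The closest lower bounds are for unconstrained problems. Kidambi et al. (2018) rule out worst-case acceleration for the stochastic heavy ball method, and Liu & Belkin (2020) do so for stochastic Nesterov momentum. Assran & Rabbat (2020) show that the latter can diverge on finite sums. Morwani et al. (2026) give batch-dependent bounds for heavy ball and ASGD. On unconstrained least squares, a suitable observation distance always recovers the ASGD rate. Other obstructions use biased oracles (Devolder et al., 2014), or convex classes with no bound on $\tilde\kappa$ (Woodworth & Srebro, 2021).

We prove an obstruction that no observation distance removes, even for unbiased gradients and $\tilde\kappa$ arbitrarily close to 1. The construction borrows two ideas. Cycles of momentum methods were used by Lessard et al. (2016), and Goujaud et al. (2023) build a nonquadratic objective from the convex hull of a circular orbit. Rectifying unbiased noise into motion is the principle of Brownian motors (Reimann, 2002). Here the objective is quadratic and the feasible set does the rectifying. For the complementary upper bound, we combine the inverse-Hessian norm of Jain et al. (2018) with a primal-dual energy in the style of Chambolle & Pock (2011).

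## 2 THE PROJECTED SCHEMES

We first fix the notation. The set $\mathcal F\subseteq\mathbb R^d$ is closed and convex, $\Pi$ is the Euclidean projection onto it, and $\|x\|_H^2=\langle x,Hx\rangle$. The losses are

$$f_t(x)=\tfrac12\langle x-x^*,A_t(x-x^*)\rangle+\langle g^*,x-x^*\rangle, \tag{1}$$

where $x^*\in\mathcal F$ and $\langle g^*,x-x^*\rangle\ge0$ on $\mathcal F$. The symmetric matrices $A_t$ are i.i.d. with mean $H$. So $x^*$ is the constrained optimum, and the gradient there has no noise. For $1\le\tilde\kappa\le\kappa$, the class $\mathcal P(\kappa,\tilde\kappa)$ contains these problems, in all dimensions, when

$$0\preceq A_t\preceq I,\qquad A_t\preceq\tilde\kappa H,\qquad H\succeq I/\kappa. \tag{2}$$

Methods start at a feasible point with zero momentum. For a method with iterates $x_t$, define the worst-case factor

$$\mathcal R=\limsup_{t\to\infty}\left(\sup\frac{\mathbb E\|x_t-x^*\|^2}{\|x_1-x^*\|^2+\|g^*\|^2}\right)^{1/t}, \tag{3}$$

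where the supremum is over $\mathcal P(\kappa,\tilde\kappa)$ and $x_1\in\mathcal F\setminus\{x^*\}$. Projected SGD with step size 1 has $\mathcal R\le1-1/\kappa$, because $\Pi$ is nonexpansive and $\Pi(x^*-g^*)=x^*$.

CNAG has a step size $\alpha>0$, a momentum coefficient $\beta\in(0,1)$, and an observation factor $\mu\in[0,1)$. Its observation distance is $\eta=\beta\mu/(1-\beta)$. In terms of a velocity $v_t$, the original form is

$$v_{t+1}=\beta v_t-\alpha(1-\beta)\nabla f_t(x_t+\eta v_t),\qquad x_{t+1}=x_t+v_{t+1}. \tag{4}$$

We consider three ways to add a projection.

**Displacement forms.** Choose $M\in[1,1+\eta]$, so that $y_t=x_t+(M-1)v_t$ lies between the iterate and the observation point. Rewrite (4) in terms of $y_t$, project this point, and compute the velocity from the step actually taken:

$$\begin{aligned}y_{t+1}&=\Pi\Big(y_t+\big(1-M(1-\beta)\big)v_t-M\alpha(1-\beta)\nabla f_t\big(y_t+(1+\eta-M)v_t\big)\Big),\\ v_{t+1}&=(1-1/M)v_t+(y_{t+1}-y_t)/M.\end{aligned} \tag{5}$$

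For $M=1$, the choice $\eta=0$ gives projected heavy ball. The choice $M=1$, $\eta=\beta$ gives projected Nesterov, that is, FISTA (Beck & Teboulle, 2009) with constant momentum. If $\eta\ge\beta$, then $M=\eta/\beta$ replaces the gradient in (4) by a gradient mapping. For these forms, (3) is evaluated at $y_t$.

**Coupling forms.** These methods generate points from $x_1$ by two operations:

- taking a convex combination of earlier points;
- taking a projected step $\Pi(z-\ell\nabla f_t(x))$, where $x,z$ are earlier points and $\ell\ge0$.

Examples are ASGD with its long and short steps projected, and the Euclidean versions of AC-SA (Lan, 2012) and linear coupling (Allen-Zhu & Orecchia, 2017).

**The NAMSG form.** Here the momentum averages raw gradients, and the projection never corrects it:

$$m_t=\beta m_{t-1}+(1-\beta)\nabla f_t(x_t),\qquad x_{t+1}=\Pi\big(x_t-\alpha((1-\mu)m_t+\mu\nabla f_t(x_t))\big). \tag{6}$$

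This is NAMSG with a fixed preconditioner, absorbed by a change of variables. When $\mathcal F=\mathbb R^d$, the schemes (4), (5) and (6) observe gradients at identical points.

## 3 AN ANALYSIS ON THE EFFECT OF PROJECTIONS

This section defines the hard problem for (5). Fix $\tilde\kappa\in(1,2]$ and a small $\varepsilon>0$. Put $\lambda=1/\kappa$, $\ell=M\alpha(1-\beta)$, and

$$K=\left\lceil\frac1{\varepsilon\sqrt\ell}\right\rceil,\quad \omega=\frac{\varepsilon}{KM},\quad \rho=M\omega^2,\quad r=\frac{\sqrt{\varepsilon\rho}}K,\quad h=\frac{\varepsilon\rho}\ell,\quad L=\frac4{\ell K^2}. \tag{7}$$

Let $J$ be a multiple of 4. A point has five blocks,

$$x=(x^w,x^z,x^b,x^c,x^s)\in\mathbb R\times\mathbb C\times\mathbb C^J\times\mathbb C^J\times\mathbb C.$$

On $\mathbb C$ we use the inner product $\operatorname{Re}(\overline zz')$. On $\mathbb C^J$ we use its average over the $J$ entries. After rescaling coordinates, this is Euclidean space of dimension $4J+5$.

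Let $D$ be the triangle with vertex set $D_0=\{0,1,6+i\}$, and let $\zeta=3+60i$. Fix $b_2\in D_0^J$ whose entries equal $0$, $1$ and $6+i$ in the proportions $\frac14,\frac14,\frac12$. Define

$$\begin{gathered}\Gamma(\phi,b)=(1,\ e^{i\phi},\ rb,\ re^{iK\phi}b,\ 0),\\ P_1=(1,\ 1-M(\rho+i\omega),\ rb_2,\ rb_2,\ 6+i),\qquad P_2=(1,\ 1,\ rb_2,\ rb_2,\ 1),\\ \mathcal F=\operatorname{conv}\big(\{0,P_1,P_2\}\cup\{\Gamma(\phi,b):\phi\in\mathbb R,\ b\in D_0^J\}\big).\end{gathered} \tag{8}$$

The initial point is $y_1=P_1$. With independent uniform sign vectors $\sigma_t\in\{\pm1\}^J$, the losses are

$$\begin{gathered}f_t(x)=\tfrac12\langle x,\Lambda x\rangle+\tfrac12\langle a_t,x\rangle^2+\langle\zeta,x^s\rangle/\ell,\\ a_t=(\sqrt h,\ 0,\ -\sqrt L\,\zeta\sigma_t,\ 0,\ 0),\qquad \Lambda=\operatorname{diag}(Qh,\lambda,QL,\lambda,\lambda),\qquad Q=\frac{1+|\zeta|^2}{\tilde\kappa-1}.\end{gathered} \tag{9}$$

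The following informal picture may help in reading the proof.

1. As long as $x^w=1$, the noise moves each entry of $x^b/r$ among the vertices of $D$, with a preferred direction of circulation.
2. The block $x^c$ ties this circulation to the angle $\phi$ and exerts a torque on $x^z$.
3. When $\alpha$ is large, the torque overcomes the damping, so $x^z$ keeps rotating.
4. The centrifugal force presses the iterate against the rim of $\mathcal F$. This holds $x^w$ at 1 and sustains the noise.

The block $x^s$ serves only to start the rotation from rest.

## 4 CONVERGENCE ANALYSIS

Our main result shows that a displacement form can stall as soon as $\alpha$ exceeds a constant multiple of the SGD step size.

**Theorem 1.** For every $\tilde\kappa>1$ there is a constant $C=C(\tilde\kappa)$ with the following property. Let $\kappa\ge\tilde\kappa$, let $M\in[1,1+\eta]$, and suppose

$$\alpha\ge C,\qquad 1+\eta\le\kappa/C,\qquad \alpha(1-\beta)(1+\eta)\le4. \tag{10}$$

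For every $T\ge2$ and $p\in(0,1)$, there are a problem in $\mathcal P(\kappa,\tilde\kappa)$ of dimension $O(\log(T/p))$ and a feasible $y_1$ such that:

- $\mathcal F$ lies in the ball of radius 7 around $x^*$, and $\|g^*\|\le61/(M\alpha(1-\beta))$;
- $\tilde\kappa^{-1}H\preceq A_t\preceq\tilde\kappa H$ for every sample;
- with probability at least $1-p$, the iterates $y_1,\dots,y_T$ of (5) with $v_1=0$, and all their convex combinations, are at distance at least 1 from $x^*$.

Thus averaging the iterates does not help. Dimension $O(\log\kappa)$ suffices for a stall lasting any fixed power of $\kappa$. Parameters that violate (10) are already slow or unstable on a scalar problem, which gives a bound for all tunings.

**Corollary 1.** Let $\tilde\kappa>1$ and $\kappa\ge\max(2,\tilde\kappa)$. For all constants $\alpha>0$, $\beta\in(0,1)$, $\mu\in[0,1)$ and $M\in[1,1+\eta]$, the displacement form has

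$$\mathcal R\ge1-8C(\tilde\kappa)/\kappa. \tag{11}$$

Coupling forms fail for a different reason: the projection can cut every long step down to a short one.

**Theorem 2.** Let $\kappa\ge2$. There are a two-dimensional least squares problem in $\mathcal P(\kappa,2)$, with compact $\mathcal F$ and $g^*=0$, and a feasible $x_1$ with $\|x_1-x^*\|=1$, for which the following holds. Every point $x$ produced by a coupling form with at most $k$ projected steps satisfies

$$\|x-x^*\|\ge(1-2/\kappa)^k. \tag{12}$$

This holds on every sample path and for arbitrary adaptive coefficients. In particular, ASGD with both steps projected has $\mathcal R\ge1-8/\kappa$ on $\mathcal P(\kappa,2)$.

The last theorem shows that these failures are caused by the form of the method.

**Theorem 3.** Set $\alpha=1+\frac12\sqrt{\kappa/\tilde\kappa}$, $\beta=1-1/(2\sqrt{\kappa\tilde\kappa})$ and $\mu=1/\alpha$. On every problem in $\mathcal P(\kappa,\tilde\kappa)$, the NAMSG form (6) with $x_1\in\mathcal F$ and $m_0=0$ satisfies

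$$\mathbb E\|x_t-x^*\|^2\le9\left(1-\frac1{38\sqrt{\kappa\tilde\kappa}}\right)^{t-1}\big(\|x_1-x^*\|^2+\kappa^2\|g^*\|^2\big). \tag{13}$$

These parameters have $\eta\le4\tilde\kappa$ and $\alpha(1-\beta)(1+\eta)\le5/4$. They therefore satisfy (10) when $\tilde\kappa>1$ is fixed and $\kappa$ is large. With the same hyper-parameters, on the same problem, (6) converges at the accelerated rate while (5) stalls. All proofs are in the appendix.

## 5 CONCLUSIONS AND DISCUSSIONS

The equivalence of CNAG and ASGD does not extend to constrained problems, even at the level of rates. For $\tilde\kappa=2$, the displacement forms and ASGD with both steps projected have worst-case time scale $\Omega(\kappa)$, while the NAMSG form attains $O(\sqrt\kappa)$. The concise form was introduced to save a few vector operations, and under projection it also preserves acceleration.

The results have three limits. Theorem 1 assumes constant hyper-parameters, and its problem depends on them, so it does not cover restarts. Theorem 2 uses one stochastic gradient per projected step, so it does not cover minibatches. We do not analyze a changing preconditioner or additive noise at the optimum.

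## A APPENDIX

### A.1 PROOF OF THEOREM 1

We may assume $\tilde\kappa\le2$, since a problem built for 2 also serves for larger values. We use the construction (7)–(9) and set $C=8\varepsilon^{-5}$. Constants in $O(\cdot)$ depend only on $\tilde\kappa$, and $\varepsilon$ is sufficiently small in terms of $\tilde\kappa$. Estimates in $\mathbb C^J$ hold entrywise.

**Step 1: the problem belongs to the class.** By (10), $\ell\le\ell(1+\eta)/M\le4$. Hence $1\le K\varepsilon\sqrt\ell\le2$, and (7) gives

$$\begin{gathered}\varepsilon^4\ell/4\le M\rho\le\varepsilon^4\ell,\qquad \varepsilon^2\le L\le4\varepsilon^2,\qquad \omega^2\le\rho,\\ K^2r^2=\varepsilon\rho=\ell h,\qquad Kr^2=M\rho\omega,\qquad \ell\sqrt{Lh}=2r.\end{gathered} \tag{A1}$$

Put $\beta'=1-\ell/\alpha-\ell\lambda(1+\eta-M)$. Since $1/\alpha+\lambda(1+\eta)\le\varepsilon^5/4$, we have

$$0\le\ell/\alpha\le1-\beta'\le\varepsilon M\rho,\qquad \ell\lambda\le\varepsilon\rho. \tag{A2}$$

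Thus $\lambda\le h\le\varepsilon^5\le L$, and $\lambda I\preceq\Lambda\preceq O(\varepsilon^2)I$.

The identity $\langle a_t,\Lambda^{-1}a_t\rangle=\tilde\kappa-1$ gives $\Lambda\preceq A_t\preceq\tilde\kappa\Lambda$. The same bounds hold for $H$. This proves (2) and $\tilde\kappa^{-1}H\preceq A_t\preceq\tilde\kappa H$.

Because $\langle\zeta,\cdot\rangle\ge0$ on $D$, the optimum is $x^*=0$, with $\|g^*\|=|\zeta|/\ell\le61/\ell$. All generators in (8) have norm at most 7. Since $K$ is an integer, $\mathcal F$ is compact.

**Step 2: the circulating sequence.** Define $B:D_0\times\{\pm1\}\to D_0$ by

$$B(b,+1)=6+i,\qquad B(6+i,-1)=1,\qquad B(1,-1)=B(0,-1)=0.$$

Starting from $\tilde b_2=b_2$, define entrywise for $t\ge2$

$$b_{t+1}=B(b_t,\sigma_t),\qquad \tilde b_{t+1}=(1-1/M)\tilde b_t+b_t/M,\qquad q_t=b_t+(b_t-\tilde b_t)/M,$$

and let

$$\Theta_t=\frac1J\sum_{j=1}^J\operatorname{Im}\big(\overline{b_{t+1,j}}\,q_{t,j}\big).$$

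The summands are independent. They lie in $[-3,3]$, since $|\operatorname{Im}(\overline bb')|\le1$ for $b,b'\in D$.

To compute $\mathbb E\Theta_t$, choose the index $j$ uniformly at random. Then $(b_{t,j})_{t\ge2}$ is a stationary Markov chain. The quantity $\operatorname{Im}(\overline{b_{t+1,j}}\,b_{t,j})$ equals 1 on the transition $6+i\to1$, which has probability $1/4$. It equals $-1$ on $1\to6+i$, which has probability $1/8$, and it vanishes otherwise. Its mean is therefore $1/8$, so $\mathbb E\Theta_2=1/8$.

For $t\ge3$, the entry $b_{t+1,j}$ is determined by $\sigma_{t-1,j}$ and $\sigma_{t,j}$. The entry $\tilde b_{t,j}$ is a fixed convex combination of $b_{2,j},\dots,b_{t-1,j}$. These two variables are independent and have equal means. Hence $\mathbb E\operatorname{Im}(\overline{b_{t+1,j}}\,\tilde b_{t,j})=0$, and $\mathbb E\Theta_t=(1+1/M)/8$.

Hoeffding's inequality now gives

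$$\Pr(\Theta_t<1/10)\le\exp\big(-2J(1/40)^2/6^2\big)=e^{-J/28800}.$$

Take $J=4\lceil7200\log(T/p)\rceil$. With probability at least $1-p$,

$$1/10\le\Theta_t\le3\qquad(2\le t\le T). \tag{A3}$$

The remaining argument is deterministic on this event.

**Step 3: the induction hypothesis.** We claim that for $2\le t\le T$ the state has the form

$$\begin{aligned}y_t&=(1,\ e^{i\phi},\ rb_t,\ re^{iK\phi}b_t,\ s),\\ v_t&=\Big(0,\ e^{i\phi}(X+iY),\ \tfrac rM(b_t-\tilde b_t),\ \tfrac rMe^{iK\phi}(b_t-\tilde c),\ \tfrac1M(s-\tilde s)\Big),\end{aligned} \tag{A4}$$

with $\phi,X,Y\in\mathbb R$, $s\in\{0,1\}$, $\tilde s\in D$, and

$$\max_j|\tilde c_j-\tilde b_{t,j}|\le35\varepsilon,\qquad \hat Y:=\frac Y\omega\in[\tfrac15,4],\qquad \hat X:=\frac X{MY^2}\in[\tfrac14,2]. \tag{A5}$$

The claim proves the theorem, because it gives $y_t^w=1$, and also $y_1^w=1$.

To identify projections, recall that a point $y\in\mathcal F$ equals $\Pi(u)$ if $\langle u-y,x-y\rangle\le0$ for every generator $x$ in (8).

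At the first iteration, the point to be projected is $u=P_1-\ell\nabla f_1(P_1)$. It has $u^s=6+i-\zeta+O(\varepsilon)$, and the other blocks of $u-P_2$ are $O(\varepsilon)$. Each generator $x\ne P_2$ has $x^s\in\{0,6+i\}$. Lemma A1, stated after this proof, gives $\langle u-P_2,x-P_2\rangle\le-1+O(\varepsilon)<0$.

Therefore $y_2=P_2$ and $v_2=(P_2-P_1)/M$. The claim holds at $t=2$ with $\phi=0$, $\hat X=\hat Y=1$, $\tilde c=b_2$, $s=1$ and $\tilde s=6+i$.

Now assume the claim at time $t$. We omit the index $t$ and mark the next values by $+$.

**Step 4: the point before projection.** Let $\dot y=y+(1+\eta-M)v$ be the observation point. Then $\dot y^w=1$, and $\dot y^b=O(r(1+\eta)/M)=O(r/\ell)$. By (A1),

$$\langle a,\dot y\rangle=\sqrt h\,(1+O(L)),\qquad \ell QL\,\dot y^b=O(rL).$$

Let $u$ be the argument of $\Pi$ in (5). Using (A1), (A2) and (A5), we obtain

$$\begin{aligned}u^w&=1+O(\varepsilon\rho),\\ u^z&=e^{i\phi}W,\qquad W=1-\ell\lambda+\beta'(X+iY),\\ u^b&=r\big(q+2\zeta\sigma+O(\varepsilon)\big),\\ u^c&=re^{iK\phi}\big(q+O(\varepsilon)\big),\\ u^s&=s+(s-\tilde s)/M-\zeta+O(\varepsilon).\end{aligned} \tag{A6}$$

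**Step 5: a candidate for the projection.** Let $\psi_0=\arg W=Y(1+O(\varepsilon))$. Choose $\psi$ to minimize $\|u-\Gamma(\phi+\psi,b^+)\|^2$, taking $|\psi-\psi_0|\le\pi$ by periodicity.

As a function of $\psi$, this squared distance is $-2|W|\cos(\psi-\psi_0)$ plus a function with Lipschitz constant $O(Kr^2)$. We compare its values at $\psi$ and $\psi_0$, using $1-\cos\varphi\ge2\varphi^2/\pi^2$ for $|\varphi|\le\pi$. This gives $|\psi-\psi_0|=O(Kr^2)=O(\varepsilon\omega)$. Consequently,

$$\psi=Y(1+O(\varepsilon)),\qquad K|\psi|\le5K\omega=5\varepsilon/M. \tag{A7}$$

Put $\phi^+=\phi+\psi$, $y^+=\Gamma(\phi^+,b^+)$ and $n=u-y^+$. Write

$$e^{-i\phi^+}n^z=e^{-i\psi}W-1=N-i\tau$$

with $N,\tau$ real. They are the radial force and the torque. By (A5), $\rho/100\le X\le32\rho$. Expanding the real part gives

$$N=(1-\ell\lambda+\beta'X)\cos\psi+\beta'Y\sin\psi-1=X+Y^2/2+O(\varepsilon\rho)\ge\rho/200. \tag{A8}$$

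The minimizer satisfies $\langle n,\partial_\phi\Gamma(\phi^+,b^+)\rangle=0$. Together with (A6) and (A7), this yields

$$\tau=\frac{Kr}J\sum_j\operatorname{Im}\big(\overline{b_j^+}\,e^{-iK\phi^+}u_j^c\big)=Kr^2\big(\Theta+O(\varepsilon)\big). \tag{A9}$$

**Step 6: the candidate is the projection.** We check the three kinds of generators.

First let $x=\Gamma(\phi^++\varphi,b')$, with $|\varphi|\le\pi$ and $b'\in D_0^J$. Split $\langle n,x-y^+\rangle=G_1+G_2$, where

$$G_1=\langle n,\Gamma(\phi^++\varphi,b^+)-y^+\rangle,\qquad G_2=r\big\langle n^b+e^{-iK(\phi^++\varphi)}n^c,\ b'-b^+\big\rangle.$$

We have $G_1=-N(1-\cos\varphi)+R(\varphi)$, where

$$R(\varphi)=-\tau\sin\varphi+r\big\langle n^c,\ e^{iK\phi^+}(e^{iK\varphi}-1)b^+\big\rangle.$$

Here $R(0)=0$, and $R'(0)=0$ by (A9). Since $n^c=O(r)$, we also have $R''=O(K^2r^2)$. Thus $R(\varphi)=O(K^2r^2\varphi^2)$.

By (A6) and (A7),

$$G_2=2r^2\big\langle q+\zeta\sigma-b^++O(\varepsilon+K|\varphi|),\ b'-b^+\big\rangle.$$

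Lemma A1 shows that every entry contributes a nonpositive amount when $K|\varphi|\le c_1$, for a constant $c_1>0$ independent of $\varepsilon$. When $K|\varphi|>c_1$, the bounds $n^b,n^c=O(r)$ give $G_2=O(r^2)=O(K^2r^2\varphi^2)$. In both cases, (A8) and $K^2r^2=\varepsilon\rho$ imply

$$\langle n,x-y^+\rangle\le-\rho\varphi^2/1000+O(\varepsilon\rho\varphi^2)\le0.$$

Next let $x=0$. Then

$$\langle n,y^+\rangle=n^w+N+O(r^2)\ge\rho/200-O(\varepsilon\rho)>0.$$

Finally let $x\in\{P_1,P_2\}$. All blocks of $n$ except $n^s=u^s$ are $O(\varepsilon)$. Lemma A1, applied to $s,\tilde s$ with sign $-1$, gives $\langle n,x-y^+\rangle\le-1+O(\varepsilon)<0$.

Hence $y_{t+1}=y^+$.

**Step 7: the hypothesis is reproduced.** The velocity update in (5) is equivalent to

$$y^+-Mv^+=(1-1/M)(y-Mv)+y/M.$$

So (A4) holds at time $t+1$ with $s^+=0$, $\tilde s^+=(1-1/M)\tilde s+s/M\in D$, and

$$\tilde c^+=e^{-iK\psi}\big((1-1/M)\tilde c+b/M\big).$$

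Points of $D$ have modulus at most 7. Therefore (A7) gives

$$|\tilde c_j^+-\tilde b_j^+|\le(1-1/M)\,35\varepsilon+7K|\psi|\le35\varepsilon.$$

In the $z$ block, the velocity update reads

$$X^++iY^+=e^{-i\psi}(X'+iY')-\frac{N-i\tau}M,$$

where

$$X'+iY'=X+iY-\frac{(1-\beta')(X+iY)+\ell\lambda}M.$$

By (A1) and (A2), $X'=X+O(\varepsilon\omega^2)$ and $Y'=Y+O(\varepsilon\rho\omega)$. Substituting (A7)–(A9), we get

$$\begin{aligned}X^+&=X+Y^2-(X+Y^2/2)/M+O(\varepsilon\omega^2),\\ Y^+&=Y-Y(X+Y^2/2)+\rho\omega\Theta+O(\varepsilon\rho\omega).\end{aligned} \tag{A10}$$

The second line says

$$\hat Y^+=\hat Y+\rho\Big[\Theta-\hat Y^3\big(\hat X+\tfrac1{2M}\big)+O(\varepsilon)\Big].$$

We have $\hat X+\frac1{2M}\in[\frac14,\frac52]$. By (A3), the bracket is positive when $\hat Y\le1/4$ and negative when $\hat Y\ge3$. The increment is $O(\rho)$, so $\hat Y^+\in[1/5,4]$.

Moreover, $Y^+/Y=1+O(\rho)=1+O(\varepsilon/M)$. Dividing the first line of (A10) by $M(Y^+)^2$ gives

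$$\hat X^+=\Big(1-\frac1M\Big)\hat X+\frac1M\Big(1-\frac1{2M}+O(\varepsilon)\Big).$$

This is a convex combination of two numbers in $[1/4,2]$. The induction is complete. ∎

It remains to prove the lemma on the triangle.

**Lemma A1.** Let $b\in D_0$, $\tilde b\in D$, $M\ge1$ and $\sigma\in\{\pm1\}$. Put $q=b+(b-\tilde b)/M$ and $b^+=B(b,\sigma)$. Then

$$\langle q+\sigma\zeta-b^+,\ b'-b^+\rangle\le-1\qquad\text{for all }b'\in D_0\setminus\{b^+\}.$$

*Proof.* If $b=6+i$, then $\operatorname{Re}q\in[6,12]$ and $\operatorname{Im}q\in[1,2]$. Otherwise $\operatorname{Re}q\in[-6,2]$ and $\operatorname{Im}q\in[-1,0]$. With $\nu=q+\sigma\zeta-b^+$, the cases are as follows.

| Case | $b^+$ | $\operatorname{Re}\nu$ | $\operatorname{Im}\nu$ | $b'-b^+$ | Upper bounds |
|---|---|---|---|---|---|
| $\sigma=1$ | $6+i$ | $\ge-9$ | $\ge58$ | $-6-i,\ -5-i$ | $-4,\ -13$ |
| $\sigma=-1,\ b=6+i$ | $1$ | in $[2,8]$ | $\le-58$ | $-1,\ 5+i$ | $-2,\ -18$ |
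| $\sigma=-1,\ b\in\{0,1\}$ | $0$ | $\le-1$ | $\le-60$ | $1,\ 6+i$ | $-1,\ -66$ |

∎

### A.2 PROOF OF COROLLARY 1

Suppose (10) holds. Apply Theorem 1 with $p=1/2$. For every $t\ge2$, the supremum in (3) is at least $1/(2(49+61^2/\ell^2))$. Hence $\mathcal R\ge1$.

Otherwise take $\mathcal F=\mathbb R$, $y_1=1$ and $f_t(x)=hx^2/2$, with $h\in[1/\kappa,1]$ to be chosen. Put $u=\alpha(1-\beta)h$. The sequence $x_t=y_t-(M-1)v_t$ follows (4), with $x_0=x_1=1$. Its characteristic polynomial is

$$P(z)=(z-1)(z-\beta)+u\big((1+\eta)z-\eta\big).$$

Let $R$ be the largest modulus of its roots. Since $P(1)\ne0$, each root is present in the solution $x_t$. Also $y_t=M(x_t-\theta x_{t-1})$, where $\theta=1-1/M$. Thus $\limsup|y_t|^{1/t}=R$ unless $P(\theta)=0$.

The condition $\mu<1$ gives $\theta\le\eta/(1+\eta)<\beta$. So $P(\theta)$ is an affine function of $h$ with nonzero constant term. It vanishes for at most one $h$, which we avoid.

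If $\alpha(1-\beta)(1+\eta)>4$, choose $h$ close to 1. Then $P(-1)<0$, and so $R>1$.

In the remaining cases, choose $h\in[1/\kappa,2/\kappa]$. For the roots $z_1,z_2$, the numbers $1-z_1$ and $1-z_2$ have product $u$ and sum $S=1-\beta+u(1+\eta)$. If they are real, the smaller is at most $2u/S$. If they are not real, their real part is $S/2<2u/S$. Therefore

$$1-R\le2u/S\le2\min\{\alpha h,\ 1/(1+\eta)\}\le4C/\kappa,$$

because $\alpha<C$ or $1+\eta>\kappa/C$. It follows that $\mathcal R\ge R^2\ge2R-1\ge1-8C/\kappa$. ∎

### A.3 PROOF OF THEOREM 2

Let $\lambda=1/\kappa$ and $a_\pm=(\pm\sqrt{1-\lambda},\sqrt\lambda)$. Draw $a_t$ uniformly from $\{a_+,a_-\}$, and set

$$f_t(x)=\tfrac12\langle a_t,x\rangle^2,\qquad \mathcal F=\{x:\|x\|\le1,\ \langle a_+,x\rangle\ge0,\ \langle a_-,x\rangle\ge0\},\qquad x_1=(0,1).$$

Then $H=\operatorname{diag}(1-\lambda,\lambda)$, $\|a_\pm\|=1$ and $\|a_\pm\|_{H^{-1}}^2=2$. The problem lies in $\mathcal P(\kappa,2)$, with $x^*=0$.

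Consider a projected step from $z\in\mathcal F$, using the gradient at $x\in\mathcal F$. By symmetry, assume the sample is $a_+$. The projection of $z-\ell\langle a_+,x\rangle a_+$ onto the half-plane $\langle a_+,\cdot\rangle\ge0$ is

$$z'=z-ca_+,\qquad c=\min\{\ell\langle a_+,x\rangle,\ \langle a_+,z\rangle\}\ge0.$$

We have $\|z'\|\le\|z\|$. Since $\langle a_+,a_-\rangle=2\lambda-1\le0$, we also have $\langle a_-,z'\rangle\ge0$. Hence $z'\in\mathcal F$, and $z'$ is the projection onto $\mathcal F$ as well.

Write $z^{(2)}$ for the second coordinate. Then $c\le\langle a_++a_-,z\rangle=2\sqrt\lambda\,z^{(2)}$, so $z'^{(2)}\ge(1-2\lambda)z^{(2)}$. Convex combinations do not decrease the smallest second coordinate among the generated points. Induction on $k$ proves (12).

ASGD uses two projected steps per iteration, so $\mathcal R\ge(1-2/\kappa)^4\ge1-8/\kappa$. ∎

### A.4 PROOF OF THEOREM 3

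Translate so that $x^*=0$. Put $\delta=1-\beta$ and $\gamma=1/(4\tilde\kappa)$. The chosen parameters satisfy

$$\delta\le\tfrac12,\qquad \gamma=\delta^2\kappa\le\tfrac14,\qquad 1/\kappa\le2\delta,\qquad \alpha\mu=1,\qquad \alpha(1-\mu)=\gamma/\delta.$$

Let $g_t=A_tx_t$ and $p_t=(\gamma/\delta)(m_t-g^*)$. Then $p_t=\beta p_{t-1}+\gamma g_t$. Define $n_t$ by

$$x_{t+1}=x_t-p_t-g_t-n_t.$$

The projection inequality reads

$$\langle n_t,x-x_{t+1}\rangle\le\alpha\langle g^*,x-x_{t+1}\rangle\qquad(x\in\mathcal F). \tag{A11}$$

Taking $x=0$ gives $D_t:=\langle n_t,x_{t+1}\rangle\ge\alpha\langle g^*,x_{t+1}\rangle\ge0$.

Let $\mathbb E_t$ denote expectation given $A_1,\dots,A_{t-1}$. By (2), $A_t^2\preceq A_t$ and $A_tH^{-1}A_t\preceq\tilde\kappa A_t$. Therefore

$$\mathbb E_t\|g_t\|^2\le\|x_t\|_H^2,\qquad \mathbb E_t\|g_t\|_{H^{-1}}^2\le\tilde\kappa\|x_t\|_H^2.$$

**The energy.** Define

$$U_t=\|p_{t-1}\|_{H^{-1}}^2/\gamma,\qquad V_t=\|x_t\|^2+2\langle p_{t-1},x_t\rangle+U_t/\beta.$$

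Young's inequality gives $2|\langle p_{t-1},x_t\rangle|\le\frac12(U_t+\|x_t\|^2)$. Hence

$$\tfrac12(\|x_t\|^2+U_t)\le V_t\le\tfrac32\|x_t\|^2+\tfrac52U_t. \tag{A12}$$

With $\Delta=x_{t+1}-x_t$, expanding the square gives

$$\begin{aligned}\|x_{t+1}\|^2+2\langle p_t,x_{t+1}\rangle&=\|x_t\|^2-2\langle g_t,x_t+\Delta\rangle-\|\Delta\|^2-2D_t\\ &\le\|x_t\|^2-2\langle g_t,x_t\rangle+\|g_t\|^2-2D_t.\end{aligned}$$

We also have $\mathbb E_tU_{t+1}/\beta\le\beta U_t+2\langle p_{t-1},x_t\rangle+\frac12\|x_t\|_H^2$. Adding these bounds and using $1/\beta-\beta\ge2\delta$ yields

$$\mathbb E_tV_{t+1}\le V_t-2\delta U_t-\tfrac12\|x_t\|_H^2-2\mathbb E_tD_t. \tag{A13}$$

**A feasible average.** Let $\bar x_0=0$ and $\bar x_t=\beta\bar x_{t-1}+\delta x_t$, so that $\bar x_t\in\mathcal F$. Put $e_t=p_t-(\gamma/\delta)H\bar x_t$, and define

$$E_t=\|e_{t-1}\|_{H^{-1}}^2/\gamma,\quad Y_t=\kappa\|\bar x_{t-1}\|_H^2,\quad Z_t=-\langle x_t,\bar x_{t-1}\rangle,\quad S_t=\tfrac\alpha\delta\langle g^*,\bar x_t\rangle\ge0.$$

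Since $Y_t=\|p_{t-1}-e_{t-1}\|_{H^{-1}}^2/\gamma$, we have

$$\|\bar x_{t-1}\|^2\le Y_t\le2U_t+2E_t,\qquad |Z_t|\le\tfrac12\|x_t\|^2+U_t+E_t. \tag{A14}$$

The recursion $e_t=\beta e_{t-1}+\gamma(g_t-Hx_t)$ and the lower bound on $D_t$ give

$$\mathbb E_tE_{t+1}\le\beta E_t+\tfrac14\|x_t\|_H^2,\qquad S_{t+1}\le\beta S_t+D_t. \tag{A15}$$

Next,

$$Z_{t+1}=\beta Z_t-\delta\|x_t\|^2+\langle p_t+g_t+n_t,\bar x_t\rangle.$$

By (A11), $\langle n_t,\bar x_t\rangle\le D_t+\delta S_t$. By Young's inequality,

$$\mathbb E_t\langle p_t+g_t,\bar x_t\rangle=\langle\beta p_{t-1}+(1+\gamma)Hx_t,\bar x_t\rangle\le\tfrac\delta2(U_t+Y_{t+1})+\|x_t\|_H^2+\delta Y_{t+1}.$$

Convexity gives $Y_{t+1}\le Y_t+\delta\kappa\|x_t\|_H^2$. With (A14), these bounds imply

$$\mathbb E_tZ_{t+1}\le\beta Z_t-\delta\|x_t\|^2+\delta\big(\tfrac72U_t+3E_t+S_t\big)+\tfrac{11}8\|x_t\|_H^2+\mathbb E_tD_t. \tag{A16}$$

**Contraction.** Let $\mathcal L_t=6V_t+Z_t+5E_t+2S_t$. When we combine (A13), (A15) and (A16), the coefficients of $\|x_t\|_H^2$ and $\mathbb E_tD_t$ are negative. Dropping those terms and applying (A14) gives

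$$\mathbb E_t\mathcal L_{t+1}\le\mathcal L_t-\delta\big(\tfrac12\|x_t\|^2+\tfrac{15}2U_t+E_t+S_t\big).$$

By (A12) and (A14),

$$\tfrac52\|x_t\|^2\le\mathcal L_t\le\tfrac{19}2\|x_t\|^2+16U_t+6E_t+2S_t.$$

Hence $\mathbb E_t\mathcal L_{t+1}\le(1-\delta/19)\mathcal L_t$.

Initially, $Z_1=0$ and $E_1=U_1\le\kappa^2\|g^*\|^2$. Since $\alpha\le2\kappa$, we also have $S_1=\alpha\langle g^*,x_1\rangle\le\|x_1\|^2+\kappa^2\|g^*\|^2$. Thus $\mathcal L_1\le22(\|x_1\|^2+\kappa^2\|g^*\|^2)$, and (13) follows. ∎
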